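# Window Trees: Exact Sliding-window Inference in Sublinear Time for Nonexpansive ReLU RNNs on Noisy Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that classifies a stream is often restarted on every window of $T$ inputs, which costs $T$ cell evaluations per time-step. Dennis et al. asked whether $o(T)$ is possible, and achieved it by changing the network. We show that on noisy streams, a large class of networks needs no change. One deterministic algorithm returns the exact state of every window. For any ReLU RNN whose recurrent matrix has norm at most one, and any stream perturbed by full-rank Gaussian noise in the pre-activations, its expected amortized cost is $\tilde O(T^{3/4})$. For any nonexpansive cell with one hidden ReLU layer and full-rank Gaussian state noise, the cost is $\tilde O(T^{6/7})$. For ReLU FastRNN with step size $O(1/T)$, bounded recurrent norm and noisy inputs, it is $O(\log T)$, which is optimal. These bounds count exact arithmetic operations and hide factors polynomial in the width and the signal-to-noise ratio. They require neither forgetting nor smoothness. We also show that a Lipschitz constant of $1+\eta$, for fixed $\eta>0$, can force cost $\Omega(T)$. Under the Orthogonal Vectors hypothesis, removing the noise forces cost $T^{1-o(1)}$.

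## 1 Introduction

Streaming time-series classifiers, such as keyword detectors, label the last $T$ inputs whenever a new input arrives. Consecutive windows share all but one input, yet an RNN appears unable to reuse any work between them. The two runs have different states from the first shared input onwards, and every later step is nonlinear.

Dennis et al. [4] made this their central question: can each point of the stream be processed in $o(T)$ operations? Their Shallow RNN (ShaRNN) cuts the recurrence into independent bricks. It costs $O(\sqrt T)$ with two layers and $O(\log T)$ with many. However, it computes a different function, and they warn that the many-layer version may be much less accurate. Their approximation guarantees require a higher derivative of the original network to be small. The other standard remedy, truncation [12], requires the network to forget its past.

We answer the question for the original network, including networks that never forget. ReLU RNNs with identity or orthogonal recurrent matrices, which were proposed for long memory [8, 10], are examples.

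**Window Trees.** We keep the current states of all open windows at the leaves of a binary tree. When the windows below a node share an activation pattern, the cell acts on all of them by one affine map, which can be recorded at the node and applied later. An ellipsoid stored at each node certifies that the pattern is shared. The algorithm descends only where this certificate fails.

**Theory.** The difficulty is to show that failures are rare. Consecutive windows can stay as far apart as the noise is large, so the noise of the current step does not suffice. We use the noise accumulated over many steps, although it has passed through a nonlinear network. A nonexpansive map can bend the segment between two noisy states only by shortening it on average, so the total bending is limited. While there is little bending, past noise spreads the pair along its own direction, and any given hyperplane is unlikely to be close.

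Our contributions are as follows:

- We prove that exact inference takes sublinear expected amortized time for every nonexpansive cell with one hidden ReLU layer, under full-rank additive Gaussian noise. The exponent is $6/7$ in general and $3/4$ for the standard ReLU RNN, whatever the width (Claim 2).
- For ReLU FastRNN with step size $O(1/T)$ and bounded recurrent norm, the case study of [4], we obtain expected cost $O(\log T)$ on noisy inputs (Claim 4). This is the rate of the many-layer ShaRNN, with zero error.
- We prove that $\log T$ is optimal and that nonexpansiveness cannot be dropped (Claim 5). Under the Orthogonal Vectors hypothesis, the noise cannot be dropped either, and the general exponent cannot go below $1/2$ (Claim 6).

**Limitations.** We do not determine the optimal exponents in Claim 2. Smooth gates, as in LSTMs, are not covered. Memory is linear in $T$ and the dependence on the width is large, so the results are asymptotic. We claim no speed-up at the window sizes used in [4].

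## 2 Related Work

**Recurrent Nets (Inference Time).** Miller and Hardt [12] approximate a contractive RNN by running it on a short suffix. ShaRNN [4] replaces contraction by a Taylor approximation. Delta networks [13] skip small changes between time-steps, and RESYNC [11] learns to correct the stale representation of a window. All of these are approximate. Exact reuse is known for other architectures, such as shallow transformers [7]. We know of no earlier $o(T)$ bound for exact inference in the classes treated here.

**Sliding-window Aggregation.** A product over a sliding window can be maintained with $O(1)$ monoid operations per step [15]. This handles linear RNNs and fixed finite automata. It does not directly handle ReLU cells, whose compositions can have exponentially many pieces. Ganardi et al. [6] give fast algorithms for several classes of formal languages, and a conditional $T^{1/2-o(1)}$ lower bound for a deterministic context-free language.

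**Techniques.** Lazy updates in a segment tree, with recursion where an update cannot be applied in bulk, are folklore. Charging work to failed certificates is the approach of kinetic data structures [1]. Our input model is that of smoothed analysis [14]. Spreading a displacement over the noise of many steps is the idea behind the Bismut–Elworthy–Li formula [3, 5]. The new step is to apply it to the joint law of a state and its offset from a second trajectory, and to control the error terms by lost distance rather than by smoothness.

## 3 Problem Formulation and Proposed Window Tree Method

Write $[x]_+=\max(x,0)$, applied coordinatewise to vectors. Norms are Euclidean or spectral, and *nonexpansive* means 1-Lipschitz. The input at time $t$ determines a map $F_t:\mathbb R^d\to\mathbb R^d$ of the form

$$F_t(h)=A_th+a_t+\sum_{j=1}^m b_{t,j}\,[g_{t,j}(h)]_+,\qquad g_{t,j}(h)=\langle c_{t,j},h\rangle+\gamma_{t,j},\tag{1}$$

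where $m\ge1$. We call the $g_{t,j}$ *hinges*. This form includes ReLU, leaky ReLU and hard-tanh cells, with or without residual connections.

Window $s\ge0$ has states $h_{s,s}=0$ and $h_{s,t}=F_t(h_{s,t-1})$ for $t>s$. At each time $t\ge T$, we receive the coefficients of $F_t$ and must output $h_{t-T,t}$. Cost is the number of real arithmetic operations and comparisons. We take $T\ge4$, and $\tilde O$ hides an absolute power of $\log T$.

### 3.1 Window Tree

Let $N=2^H$ be the least power of two with $N\ge T$. After step $t$, a complete binary tree with $N$ leaves represents the states $h_{s,t}$ for $t-N<s\le t$, with window $s$ at leaf $s\bmod N$. For $s<0$ we set $h_{s,t}=h_{0,t}$.

The *anchor* $p_v$ of a node $v$ is the state at its leftmost leaf. The *chord* $q_v$ of an internal node is its right child's anchor minus its left child's anchor. Each node stores its anchor, an affine map pending for its descendants, and three matrices

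$$G_v^{(r)}=\sum_u i(u)^r\,q_uq_u^\top,\qquad r=0,1,2.$$

Here $u$ ranges over the internal nodes of the subtree of $v$, and $i(u)=1+\operatorname{dist}(v,u)$. These matrices can be computed from those of the children:

$$G_v^{(r)}=q_vq_v^\top+\sum_{u\text{ child of }v}\ \sum_{l=0}^r\binom rl G_u^{(l)}.\tag{2}$$

Define the *width* $w_v(c)=(2c^\top G_v^{(2)}c)^{1/2}$. A hinge $g$ with gradient $c$ *cuts* $v$ if $|g(p_v)|<w_v(c)$. Leaves are never cut.

To apply a map $F$ at a node $v$:

1. If no hinge cuts $v$, form the affine map $h\mapsto Mh+a$ obtained from $F$ by keeping exactly the hinges that are positive at $p_v$. Apply it to $p_v$, replace each $G_v^{(r)}$ by $MG_v^{(r)}M^\top$, and compose it with the pending map.
2. Otherwise, pass the pending map to both children, apply $F$ at each child, and recompute $v$ by (2).

**Streaming.** At step $t+1$, apply $F_{t+1}$ at the root, read the leaf of window $t+1-T$, and overwrite leaf $(t+1)\bmod N$ with zero. Let $K_t$ be the number of nodes cut by a hinge of $F_{t+1}$ at the start of this step.

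**Claim 1.** *For every stream of maps of the form (1), the algorithm outputs every window exactly. It uses $O(Td^2)$ memory and initialization time, and step $t+1$ costs $O\big(d^2(d+m)(K_t+\log T)\big)$.*

See Appendix A for all proofs. The algorithm needs no knowledge of the noise or of the stability of the network.

## 4 Analysis

Our main result bounds the number of cut nodes for nonexpansive cells.

**Claim 2.** *Let $F_t=f_t+\xi_t$, where $f_1,f_2,\dots$ is any fixed sequence of nonexpansive maps of the form (1), and the $\xi_t$ are independent centered Gaussian vectors with covariance at least $\sigma^2I$, where $\sigma>0$. Suppose $\mathbb E\|F_t(0)\|\le V$ for all $t$. Then the expected cost per step, averaged over any initial segment of the stream, is*

$$\tilde O\big((1+V/\sigma)\,d^2(d+m)\,m^{8/7}\,T^{6/7}\big).$$

*If $f_t(z)=U[z]_++u_t$ with $\|U\|\le1$, it is*

$$\tilde O\big((1+V/\sigma)\,d^4\,T^{3/4}\big).$$

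The second case is the standard network $h_t=[Uh_{t-1}+Wx_t+b]_+$, written in terms of its pre-activations. It applies when $W$ has full row rank and $x_t$ is an arbitrary bounded signal plus independent isotropic Gaussian noise. The hidden states may be unbounded. The outputs are exact for the noisy stream that was actually received.

The proof rests on a statement about two trajectories driven by the same noise.

**Claim 3.** *Let $N\ge4$ and $\tau=(\log N)^{-1/2}$. Let $f_t$ be fixed nonexpansive maps of the form (1), and let $\xi_t$ be independent $\mathcal N(0,I)$ vectors. Run*

$$z_t=f_t(z_{t-1})+\xi_t,\qquad z_t'=f_t(z_{t-1}')+\xi_t$$

*from fixed initial states at distance at most $\tau/2$. Let $g_1,\dots,g_N$ be fixed affine functions with unit gradients $c_1,\dots,c_N$, and draw $t$ uniformly from $\{1,\dots,N\}$. Then for every $\lambda>0$,*

$$\Pr\big[\,|g_t(z_t)|<\lambda\,|\langle c_t,z_t'-z_t\rangle|\,\big]\le\lambda p,\qquad p=\tilde O\big((m/N)^{1/7}\big).$$

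*If $f_t(z)=U[z]_++u_t$ with $\|U\|\le1$ and $d\le N$, then $p=\tilde O(N^{-1/4})$. Here $\tilde O$ hides powers of $\log N$.*

Taking $\lambda=1$ shows that prescribed hyperplanes rarely separate the two trajectories, even if their distance never decreases. Truncation arguments [12], by comparison, need the distance itself to vanish.

**Case study with FastRNN:** The ReLU FastRNN cell [9] is

$$F_t(h)=\beta h+\alpha\,[Uh+y_t]_+,\qquad y_t=Wx_t+b,\quad \alpha>0,\quad 0\le\beta\le1.\tag{3}$$

When $\alpha$ is small, consecutive windows start close together, and much weaker randomness suffices.

**Claim 4.** *Put $\Lambda=\alpha T\|U\|$. Let $(y_t)$ be any random sequence with $\mathbb E\|y_t\|^2\le V^2$, such that each coordinate of $y_t$ has conditional density at most $1/\sigma$ given $y_1,\dots,y_{t-1}$. Then every step has expected cost*

$$O\big(d^3\,(1+d\Lambda e^{2\Lambda}V/\sigma)\log T\big).$$

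The analysis of FastRNN in [4] takes $\alpha=O(1/T)$ and $\|U\|=O(1)$, so $\Lambda=O(1)$. Claim 4 replaces their small-Hessian assumption by noise in the inputs, and removes the approximation error. It needs neither Gaussian noise nor full rank.

## 5 Lower Bounds

Our first two bounds are unconditional. They hold for algebraic computation trees [2] with real constants, the operations $+,-,\times,\div$, and sign tests. The tree may see the whole stream in advance and must output the first $2T$ windows exactly.

**Claim 5.** *For all sufficiently large $T$:*

*(a) There is a FastRNN as in Claim 4, with $d=\Lambda=V=\sigma=1$, that requires expected cost $\Omega(\log T)$ per window.*

*(b) Let $(\log T)/T\le\eta\le1/2$. There is a $(1+\eta)$-Lipschitz cell that requires expected cost $\Omega(\eta T)$ per window. It satisfies the other assumptions of Claim 2 with $d=m=\sigma=1$ and $V=O(\sqrt{\log T})$.*

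The Orthogonal Vectors hypothesis concerns two sets of $n$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2n\rceil$. It says that no randomized algorithm decides whether they contain an orthogonal pair in time $O(n^{2-\delta})$, for any $\delta>0$. On the word RAM, it follows from the randomized Strong Exponential Time Hypothesis [16]. Below it is assumed in the machine model of the inference algorithm.

**Claim 6.** *Assume this hypothesis and fix $\delta>0$. Even with output error $T^{-4}$ allowed, no algorithm has expected amortized cost*

*(a) $T^{1-\delta}\operatorname{poly}(d)$ for all bounded, noise-free inputs to the cell (3) with $\alpha=1-\beta=1/T$ and $\|U\|\le1$; or*

*(b) $T^{1/2-\delta}\operatorname{poly}(d,m,V/\sigma)$ in the general setting of Claim 2.*

The cell in (a) is both nonexpansive and a FastRNN with $\Lambda\le1$. So, under the hypothesis, noise is needed in both Claim 2 and Claim 4.

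## A Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A.1 The data structure

**Claim 7.** *Let $x_1,\dots,x_k$ be the states at the leaves of $v$, from left to right, and put $\delta_l=|\langle c,x_{l+1}-x_l\rangle|$. Then*

$$\max_l|\langle c,x_l-p_v\rangle|\ \le\ w_v(c)\ \le\ \min\Big\{\Big(12k\sum_l\delta_l^2\Big)^{1/2},\ 2H^{3/2}\sum_l\delta_l\Big\}.$$

*Proof.* The vector $x_l-p_v$ is the sum of the chords at which the path from $v$ to leaf $l$ turns right. These have distinct values of $i(u)$. Cauchy–Schwarz and $\sum i^{-2}<2$ give the first inequality.

The chords with $i(u)=i$ are sums of $k/2^i$ consecutive differences, over disjoint ranges. Hence $\sum_{i(u)=i}\langle c,q_u\rangle^2$ is at most $(k/2^i)\sum\delta_l^2$, and also at most $(\sum\delta_l)^2$. Multiply by $2i^2$ and sum over $i\le H$, using $\sum i^22^{-i}=6$. □

*Proof of Claim 1.* The invariant is that the data at a node are correct once the pending maps of its proper ancestors have been applied. If $v$ is not cut, Claim 7 shows that each hinge has the same weak sign on all its leaves. A hinge that vanishes at $p_v$ then vanishes on all of them. So $F$ agrees on these leaves with the affine map of rule 1. That map sends each chord $q$ to $Mq$, which justifies the matrix update. Rule 2 preserves the invariant by (2).

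The recursion visits at most $1+2K_t$ nodes, each at cost $O(d^2(d+m))$. Reading or overwriting a leaf passes pending maps down one path and recomputes that path, at cost $O(d^3H)$. □

After step $t$, call an internal node *regular* if it does not contain the leaf of window $t$. Exactly $H$ internal nodes are not regular. The leaves of a regular node hold consecutive windows, in order.

### A.2 Two trajectories with common noise

We work in the setting of Claim 3. Put $\Delta_t=z_t'-z_t$. Then

$$\Delta_{t+1}=f_{t+1}(z_t+\Delta_t)-f_{t+1}(z_t).\tag{4}$$

Thus $\Delta_t$ is a Lipschitz function of $z_1,\dots,z_{t-1}$, and $\|\Delta_t\|\le\tau/2\le1/2$. For $t\ge1$, both $z_t$ and $z_t'$ are Gaussian with identity covariance given the past. So $f_{t+1}$ is almost surely affine near each of them, with Jacobians $J_t$ and $J_t'$ of norm at most one.

Define the *bending* and the *expected loss* at time $t$ by

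$$r_t=\|J_t\Delta_t-\Delta_{t+1}\|+\|J_t'\Delta_t-\Delta_{t+1}\|,\qquad e_t=\mathbb E\big[\|\Delta_t\|^2-\|\Delta_{t+1}\|^2\big].$$

We have $r_t\le2$, $e_t\ge0$ and $\sum_te_t\le1$. Set

$$\kappa=\frac1N\Big(1+\sum_{t=1}^N\mathbb E r_t\Big).$$

**Claim 8.** *The probability in Claim 3 is at most $C\lambda\kappa^{1/4}\log N$.*

*Proof.* First fix $t$. Put $\ell=\lceil\kappa^{-1/2}\rceil$ and $\ell_t=\min(\ell,t)$, and define

$$k_s=\big[1-(t-s)/\ell_t\big]_+\quad(0\le s\le t),\qquad B_t=\sum_{s=t-\ell_t+1}^{t-1}\mathbb Er_s.$$

Note that $k_0=0$ and $k_t=1$.

*Integration by parts.* The path $(z_1,\dots,z_t)$ has a density $P$ proportional to $\exp(-\frac12\sum_s\|z_s-f_s(z_{s-1})\|^2)$. On path space, consider the vector field $Y$ with blocks $Y_s=k_s\Delta_s$. It is bounded and Lipschitz. Its divergence is zero, because $Y_s$ does not depend on $z_s$.

The density and its gradient have Gaussian decay. Hence $\int\operatorname{div}(\Psi PY)=0$ for every bounded Lipschitz function $\Psi$. Writing $\partial_Y$ for the derivative along $Y$, this says

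$$\mathbb E[\partial_Y\Psi]=\mathbb E[\Psi S],\qquad S=\sum_{s=t-\ell_t+1}^t\langle\xi_s,\,Y_s-J_{s-1}Y_{s-1}\rangle.\tag{5}$$

Terms containing a factor $k_{s-1}=0$ are read as zero. In this sum,

$$Y_s-J_{s-1}Y_{s-1}=\Delta_s/\ell_t+k_{s-1}(\Delta_s-J_{s-1}\Delta_{s-1}).$$

This vector is determined before $\xi_s$ is drawn, so the summands of $S$ are orthogonal. Using $r_s^2\le2r_s$, we get

$$\mathbb ES^2\le2/\ell_t+4B_t.\tag{6}$$

*The field barely changes the offset.* Let $\zeta_s=\partial_Y\Delta_s$, which vanishes for $s\le t-\ell_t+1$. Differentiating (4) gives, almost everywhere,

$$\zeta_{s+1}=J_s'\zeta_s+k_s(J_s'-J_s)\Delta_s.$$

Therefore $\|\zeta_{s+1}\|\le\|\zeta_s\|+r_s$, and $\mathbb E\|\zeta_t\|\le B_t$.

*The test function.* Write $g=g_t(z_t)$ and $Z=\langle c_t,\Delta_t\rangle$, so that $\partial_Yg=Z$. Let $\chi$ clip a real number to $[-1,1]$. For $\rho,\theta>0$, take $\Psi=\chi(g/\rho)\chi(Z/\theta)$. Since $Z\chi(Z/\theta)\ge0$,

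$$\partial_Y\Psi\ \ge\ \frac\theta\rho\,\mathbf 1\{|g|<\rho,\ |Z|\ge\theta\}-\frac{\|\zeta_t\|}\theta.$$

By (5) and $|\Psi|\le1$,

$$\Pr[\,|g|<\rho,\ |Z|\ge\theta\,]\le\frac\rho\theta\Big(\mathbb E|S|+\frac{B_t}\theta\Big).\tag{7}$$

*Averaging.* Now let $t$ be uniform. The average of $B_t$ is at most $(\ell-1)\kappa\le\kappa^{1/2}$. The average of $\ell_t^{-1/2}$ is at most $\ell^{-1/2}+2N^{-1/2}\le3\kappa^{1/4}$, since $\kappa\ge1/N$. By (6) and Jensen's inequality, the average of $\mathbb E|S|$ is at most $7\kappa^{1/4}$.

For any $\theta\ge\kappa^{1/4}$, inequality (7) with $\rho=2\lambda\theta$ therefore gives

$$\Pr[\,|g|<\lambda|Z|,\ \theta\le|Z|<2\theta\,]\le16\lambda\kappa^{1/4}.$$

The range $\kappa^{1/4}\le|Z|\le1/2$ is covered by $O(\log N)$ such intervals. If instead $|Z|<\kappa^{1/4}$, the event requires $|g|<\lambda\kappa^{1/4}$. This has probability at most $\lambda\kappa^{1/4}$, because $g$ is conditionally Gaussian with variance one. □

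Next we bound the bending by the loss.

**Claim 9.** *For $t\ge1$, we have $\mathbb Er_t^2\le C(e_t+N^{-2})$. If $f_{t+1}(z)=U[z]_++u_{t+1}$ with $\|U\|\le1$, then also $\mathbb Er_t\le C(e_t/\tau+\sqrt d\,N^{-2})$.*

*Proof.* For a standard Gaussian $\xi$, a measurable function $0\le\Phi\le1$ and a vector with $\|b\|\le\tau$,

$$\mathbb E\Phi(\xi+b)\le C\,\mathbb E\Phi(\xi)+N^{-2}.\tag{8}$$

Indeed, the density ratio is at most $\exp(3)$ at points $x$ with $\langle b,x\rangle\le3$. The remaining points have probability at most $\Pr[\langle b,\xi\rangle>2]\le\exp(-2/\tau^2)=N^{-2}$. We apply (8) conditionally on the path up to time $t-1$, which fixes $\Delta_t$.

*General cells.* Put $\omega(x)=Df_{t+1}(z_t+x\Delta_t)\Delta_t$. Then $\|\omega(x)\|\le\|\Delta_t\|\le1/2$ and $\Delta_{t+1}=\int_0^1\omega(x)\,dx$. The variance identity gives

$$\mathbb E\int_0^1\!\!\int_0^1\|\omega(x)-\omega(x')\|^2\,dx\,dx'\le2e_t.\tag{9}$$

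Let $\Theta(x,q)=\mathbb E\|\omega(x)-\omega(x+q)\|^2$. Changing $x$ translates $z_t$ along $\Delta_t$. So (8) gives $\Theta(x,q)\le C\Theta(x',q)+N^{-2}$ for all $x,x'\in[0,1]$. Average over $x'\in[0,\frac12]$, integrate over $q\in[0,\frac12]$, and use (9) to obtain

$$\int_0^{1/2}\big(\Theta(0,q)+\Theta(q,q)\big)\,dq\le C(e_t+N^{-2}).$$

By Jensen's inequality, followed by splitting $[0,x]$ at its midpoint,

$$\mathbb E\|\omega(0)-\Delta_{t+1}\|^2\le\int_0^1\mathbb E\|\omega(0)-\omega(x)\|^2dx\le4\int_0^{1/2}\big(\Theta(0,q)+\Theta(q,q)\big)\,dq.$$

Since $\omega(0)=J_t\Delta_t$, this bounds the first term of $r_t$. Exchanging the two trajectories bounds the second.

*The standard ReLU cell.* Let $\delta_j=|\Delta_{t,j}|$ and $X_j=\max(z_{t,j},z_{t,j}')$. Given the past, $X_j$ is Gaussian with variance one. A coordinate contributes to the bending only when its two signs differ. Its difference is erased when both signs are negative. Thus, almost surely,

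$$r_t\le\sum_j\delta_j\mathbf 1\{0<X_j<\delta_j\},\qquad \|\Delta_t\|^2-\|\Delta_{t+1}\|^2\ge\sum_j\delta_j^2\,\mathbf 1\{X_j<0\}.$$

For $b\in[\tau/2,\tau]$, inequality (8) gives, conditionally on the past,

$$\Pr[0<X_j<\delta_j]\le C\Pr[-b<X_j<\delta_j-b]+N^{-2}.$$

The interval on the right is negative, because $\delta_j\le\tau/2$. Averaging over $b$ bounds the right side by $C(\delta_j/\tau)\Pr[X_j<0]+N^{-2}$. Multiply by $\delta_j$, sum over $j$, and take expectations. □

*Proof of Claim 3.* For the standard ReLU cell with $d\le N$, Claim 9 and $\sum e_t\le1$ give $\kappa\le C\sqrt{\log N}/N$. Claim 8 then gives the result.

In general, $r_t=0$ almost surely unless some hinge of $f_{t+1}$ has opposite signs at $z_t$ and $z_t'$. For that hinge, normalized to have unit gradient, $|g(z_t)|<|\langle c,\Delta_t\rangle|$. Let $t$ be uniform. Claim 8 with $\lambda=1$ and a union bound give

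$$\Pr[r_t\ne0]\le Cm\kappa^{1/4}\log N.$$

Claim 9 gives $\mathbb Er_t^2\le C/N$ for uniform $t$. By Cauchy–Schwarz,

$$\kappa\le\frac1N+C\Big(\frac{m\kappa^{1/4}\log N}N\Big)^{1/2}.$$

The first term can be absorbed into the second, since $\kappa\ge1/N$. Hence $\kappa^{1/4}\le C(m\log N/N)^{1/7}$. Apply Claim 8 once more. □

### A.3 Counting cut nodes

*Proof of Claim 2.* Write each $\xi_t$ as an $\mathcal N(0,\sigma^2I)$ vector plus an independent remainder. Condition on all the remainders and absorb them into the maps $f_t$. The bound below is affine in the quantities $\mathbb E\|F_s(0)\|$, so this conditioning can be averaged out at the end. Rescale so that $\sigma=1$. Ignore constant hinges, which cut nothing, and normalize the others to have unit gradient.

At time $s\ge1$, windows $s-1$ and $s$ have states $F_s(0)$ and $0$. Divide the segment between them into $\lceil2\|F_s(0)\|/\tau\rceil$ equal pieces. For the analysis only, run $F_{s+1},F_{s+2},\dots$ from every division point. Call two neighboring trajectories a *pair born at $s$*. Given the history up to time $s$, each such pair satisfies the assumptions of Claim 3.

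For a pair with current states $z,z'$ and a hinge $g$ with gradient $c$, define the *charge*

$$Q=\min\Big\{1,\ \frac{|\langle c,z'-z\rangle|}{|g(z)|}\Big\}.$$

At positive ages the denominator is almost surely nonzero. Fix a hinge index $j$, and always use the $j$-th hinge of the next map. For a uniform age in $\{1,\dots,N\}$, Claim 3 gives $\Pr[Q>x]\le p/x$. Integrating over $x\in[1/N,1]$ gives $\mathbb EQ\le1/N+p\log N$. So the total expected charge of a pair, over all these ages and all hinges, is at most

$$m(1+Np\log N).\tag{10}$$

Now suppose that a hinge $g$ cuts a regular node $v$. The pairs between its consecutive windows form a polygonal path through its leaves. Their ages lie in $\{1,\dots,N\}$. Let $L$ be the sum of $|\langle c,z'-z\rangle|$ over these pairs. By Claim 7,

$$|g(p_v)|<w_v(c)\le2H^{3/2}L.$$

Hence $L>0$, and every vertex $z$ of the path has $|g(z)|\le3H^{3/2}L$. The charges of these pairs therefore sum to at least $1/(3H^{3/2})$.

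At any time, a pair belongs to at most $H$ nodes. The expected number of pairs born at each time is at most $1+2V/\tau$. Adding the nodes that are not regular and using (10), we obtain for every $n$

$$\frac1n\sum_{t=0}^{n-1}\mathbb EK_t\le H+3H^{5/2}(1+2V/\tau)\,m\,(1+Np\log N).$$

Substitute $p$ from Claim 3 and apply Claim 1. For the standard ReLU cell we have $m=d$, and the case $d>N$ follows directly from $K_t\le N$. □

*Proof of Claim 4.* Each $F_t$ is $(1+\alpha\|U\|)$-Lipschitz, and $N<2T$. So consecutive windows in the tree satisfy

$$\|h_{s,t}-h_{s-1,t}\|\le\alpha e^{2\Lambda}\|y_s\|$$

for $s\ge1$, and they coincide for $s\le0$. Let $v$ be a regular node with $k$ leaves, and let $U_j$ be a row of $U$. Claim 7 and Jensen's inequality give

$$\mathbb Ew_v(U_j)\le\sqrt{12}\,k\,\alpha\|U\|e^{2\Lambda}V.$$

Both $p_v$ and $w_v(U_j)$ are determined before $y_{t+1}$ arrives. By the density assumption, hinge $j$ cuts $v$ with probability at most $2\mathbb Ew_v(U_j)/\sigma$. Sum over the $d$ hinges, the $N/k$ nodes of each level, and the $H$ levels. This gives

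$$\mathbb EK_t\le H\big(1+14\,d\Lambda e^{2\Lambda}V/\sigma\big),$$

and Claim 1 completes the proof. □

### A.4 Lower bounds

*Proof of Claim 5.* In both constructions the inputs have a density, and the outputs are piecewise affine in the inputs, with finitely many pieces. A leaf of a computation tree computes a rational map. If it agrees with an affine map on a set of positive measure, the two are identical. So each leaf reached with positive probability computes one affine map, and almost surely determines the Jacobian of the outputs.

(a) Take $F_t(h)=h+[y_t-h]_+/T$, with the $y_t$ independent and uniform on $[0,1]$. This map is strictly increasing and nonexpansive, and $0\le F_t(0)\le1/T$. The window states therefore lie in $[0,1]$, increase with age, and have consecutive gaps at most $1/T$.

For $T\le t\le2T$, let $R_t$ count the windows $s\in\{t-T,\dots,t-1\}$ with $h_{s,t-1}<y_t$. These are exactly the outputs with nonzero derivative in $y_t$, so the leaf determines $R_t$. Given the earlier inputs, these states divide $[0,h_{t-T,t-1}]$ into intervals of length at most $1/T$. The conditional entropy of $R_t$ is therefore at least $h_{t-T,t-1}\log T$.

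The mean state $\mu_i$ at age $i$ satisfies $\mu_{i+1}\ge\mu_i+(1-\mu_i)^2/(2T)$, which gives $\mu_{T-1}\ge1/5$. By the chain rule, the leaf has entropy at least $(T/5)\log T$. By Kraft's inequality, its expected depth is $\Omega(T\log T)$.

(b) Take $F_t(z)=R-(1+\eta)|z|+\xi_t$, with standard Gaussian noise and $R=10\sqrt{2\log(12T)}$. With probability at least $1/2$, we have $|\xi_t|\le R/10$ for all $t\le3T$. On this event, induction shows that all states lie in $[-1.1R,1.1R]$.

The Jacobian of the $2T$ outputs with respect to $\xi_1,\dots,\xi_{2T}$ is triangular, with diagonal entries $\pm(1+\eta)^{T-1}$. Fix a leaf and the later inputs. The set that this leaf's affine map sends into $[-1.1R,1.1R]^{2T}$ has volume $\big(2.2R(1+\eta)^{1-T}\big)^{2T}$. The Gaussian density is below $0.4$ in each coordinate, so each leaf carries probability at most

$$\pi_0=\big(R(1+\eta)^{1-T}\big)^{2T}$$

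of the above event. At most $3^k$ leaves have depth at most $k$. Thus, with probability at least $1/4$, the depth exceeds $\log_3(1/(4\pi_0))=\Omega(\eta T^2)$. □

*Proof of Claim 6.* Both constructions use streams of length at most $2T$. Their maps are nonexpansive, so $O(\log T)$ bits of precision suffice.

(a) Let the first set be $a_0,\dots,a_{n-1}$, put $a_n=0$, and take $T=4n$. Use $4D+1$ neurons, grouped as $x^+,x^-,q^+,q^-\in\mathbb R^D$ and $r\in\mathbb R$. Define $U_0$ by its contributions to the pre-activations: zero for $x^\pm$, the vector $x^+-x^-$ for both $q^\pm$, and $-\sum_i(q_i^+-q_i^-)$ for $r$. Then $\|U_0\|\le2D$.

First consider the recurrence $\tilde h\mapsto\tilde h+\varepsilon[U_0\tilde h+\tilde y_t]_+$, with $0<\varepsilon\le1$. Every input not specified below equals $-1$, which keeps that neuron unchanged. For $1\le t\le n$, give $x^\pm$ the inputs $\pm(a_{t-1}-a_t)$. By telescoping, each window $s<n$ then has $x^+-x^-=\varepsilon a_s$.

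For each vector $b$ of the second set, take three steps:

1. Give $q^+$ the input $b-\mathbf 1$. Now $q^+-q^-=\varepsilon^2\,a_s\odot b$, where $\odot$ is the coordinatewise product.
2. Give $r$ the input $\varepsilon^2$. This adds $\varepsilon^3$ to $r$ if $\langle a_s,b\rangle=0$, and nothing otherwise.
3. Give $q^-$ the input $b-\mathbf 1$. This restores $q^+-q^-=0$.

Window $s$ ends with $r\ge\varepsilon^3$ if $a_s$ has an orthogonal partner, and with $r=0$ otherwise.

To realize this in (3), take $U=U_0/(2D)$, $y_t=\beta^{t-1}\tilde y_t/(2D)$ and $\varepsilon=\alpha/(2D\beta)$. Positive homogeneity gives $h_{s,t}=\beta^t\tilde h_{s,t}$. The output gap is $\Omega((DT)^{-3})$, which is much larger than $T^{-4}$. An algorithm as in (a) would solve Orthogonal Vectors in time $n^{2-\delta}\operatorname{poly}(D)$.

(b) Take $T=2n$, $d=D+1$, $m=\sigma=1$ and $R=\lceil CD\sqrt{T\log T}\rceil$, with $C$ large. Split the first set into groups of size $k=\lfloor n/R\rfloor$, repeating vectors to fill the last group. For one group, write $\hat a_i=(a_i,1)$ for $1\le i\le k$, and put $\hat a_{k+1}=0$. For $b$ in the second set, write $\hat b=(-b,1)$. Then $\langle\hat a_i,\hat b\rangle$ equals $1$ for an orthogonal pair and is at most $0$ otherwise.

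For $i=1,\dots,k$ in turn, use the translation $z\mapsto z+\hat a_i-\hat a_{i+1}$ for $R$ steps. Next, for each $b$, use one step of projection onto the half-space $\{z:\langle\hat b,z\rangle\le R/2\}$. Use the identity afterwards. These maps are nonexpansive and have the form (1), and $V=O(\sqrt D)$.

The reduction samples the noise itself. With probability at least $1-T^{-3}$, every sum of consecutive noise vectors in the stream has norm at most $R/(4\sqrt d)$. Assume this event.

Without the projections, window $(i-1)R$ would equal $R\hat a_i$ plus its known accumulated noise at all times from $kR$ on. If $a_i$ has no orthogonal partner, no projection moves it. If $a_i$ has a partner, then just after the corresponding projection the window is at least $R/(4\sqrt d)$ away from this unprojected trajectory.

Each projection adds $-\theta\hat b$ for some $\theta\ge0$. This vector has norm at most $\theta\sqrt d$ and lowers the last coordinate by $\theta$. So when $a_i$ has a partner, the last coordinate of the output is lower than the unprojected value by at least $R/(4d)\ge1$.

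One stream therefore decides one group. There are $\tilde O(\sqrt n)$ groups, so an algorithm as in (b) would solve Orthogonal Vectors with high probability in expected time $n^{2-\delta}\operatorname{polylog}n$. □
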